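# ON THE NUMBER OF SLICES NEEDED FOR MODEL-FREE FEATURE SELECTION BY MARGINAL SLICED INVERSE REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The selection theory of Yu, Dong and Shao [*Ann. Statist.* **44** (2016) 2594–2623] for marginal sliced inverse regression (SIR) assumes a coverage condition, which requires more slices than the structural dimension $d$. We determine the cost of using fewer. Suppose that the inverse regression curves of the $a$ active predictors are nonzero and have comparable $L^1$ and $L^2$ norms, and allow slices that are not intervals. In the worst case, the largest fraction of the unsliced utility that $H\le d$ slices can keep for all active predictors at once has order $a^{-2}$ for $H=2$, and order $(\log H/d)(d/a)^{2/(H-1)}$ for $H\ge3$. If only a $d$-dimensional space containing the curves is known, the order is $(\log H/d)a^{-2/(H-1)}$. Fusing slicings with $2,\dots,T$ slices gives the same orders as one slicing with $T(T-1)/2+1\le d$ slices. For fixed $H$, independent normal predictors and weak signals, these fractions determine the sample size needed by any selector that uses the sliced response. The proof also gives a higher-rank analogue of the plank theorems of Bang and Ball, sharp up to an absolute constant.

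*Key words and phrases.* Coverage condition, fused utility, plank theorem, sliced inverse regression, variable selection.

## 1. Introduction

Model-free feature selection looks for the components of $\mathbf x\in\mathbb R^p$ on which a response $Y$ depends, with the link left unspecified. Sliced inverse regression [Li (1991)] is suited to this task because it uses only the covariance of $\mathbf x$ and its means within $H$ slices of the response. Building on the coordinate test of Cook (2004), Yu, Dong and Shao (2016) took the diagonal of the SIR kernel matrix as a vector of marginal utilities, and proved selection consistency with $p$ exponentially large. Their slices may form any measurable partition, provided that the standardized slice means span the central space. This coverage condition forces $H\ge d+1$, where $d$ is the dimension of that space. They also proposed adding the utilities over $2,\dots,T$ slices, and left the theory of this fused utility open.

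The effect of slicing has mostly been studied for estimation. Hsing and Carroll (1992) and Zhu and Ng (1995) let $H$ grow with the sample size. Lin, Zhao and Liu (2018) and Huang, Tian and Lin (2023) control the loss from slicing when $H$ is large relative to $d$. Cook and Zhang (2014) and Mai and Zou (2015) combine several slicings. For selection, Neykov, Lin and Liu (2016) give optimal sample sizes when $d=1$. We know of no sharp result for $H\le d$.

In that range SIR cannot recover the central space, but selection remains possible. It requires only that each active predictor be visible in some slice. The difficulty is that the same slices must serve all $a$ active predictors.

We find the exact order of the resulting loss, under a condition that prevents a predictor's signal from being confined to a rare set of responses. Two optimally chosen slices can lose a factor $a^2$, three a factor $a$, and four a factor $a^{2/3}d^{1/3}$. Models with normal predictors show that these losses cannot be avoided. The harder result is that no model satisfying our conditions does worse. For $H\ge3$, random slices fall short of the optimum by a factor $d^{2/(H-1)}$, and we recover this factor by minimizing an electrostatic energy over slicings.

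Section 2 sets up the problem. Sections 3 and 4 treat slices chosen without and with knowledge of the inverse regression curves. Section 5 derives sample sizes, Section 6 relates the results to plank theorems, and Section 7 discusses their scope. The main theorems are proved in the Appendix.

## 2. The principle of selection without coverage

Let $E(\mathbf x)=0$ and let $\boldsymbol\Sigma=\mathrm{Var}(\mathbf x)$ be nonsingular. Write $\mathcal A$ for the nonempty active set, $\mu$ for the law of $Y$, and $|\cdot|$ for the Euclidean norm. The inverse regression curve of the $k$th predictor and its unsliced utility are

$$h_k(Y)=\mathbf e_k^{\mathrm T}\boldsymbol\Sigma^{-1}E(\mathbf x|Y),\qquad m_k^\infty=E\{h_k^2(Y)\}.$$

A *slicing* with $q$ slices is a list $\psi=(\psi_1,\dots,\psi_q)$ of nonnegative measurable functions of $Y$ with sum one. Given $(\mathbf x,Y)$, the sliced response $\tilde Y$ equals $\ell$ with probability $\psi_\ell(Y)$. Put $p_\ell=E(\psi_\ell)$, $\mathbf u_\ell=E(\mathbf x\psi_\ell)$ and $\boldsymbol\alpha_\ell=\boldsymbol\Sigma^{-1}\mathbf u_\ell$. Omitting empty slices, define

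$$m_k(\psi)=\sum_{\ell=1}^q\alpha_{\ell,k}^2/p_\ell=\sum_{\ell=1}^q E^2(\psi_\ell h_k)/p_\ell\ \le\ m_k^\infty. \tag{2.1}$$

When the $\psi_\ell$ are indicators, this is the utility of Yu, Dong and Shao (2016). We use two conditions.

(A1) $m_k^\infty>0$ if and only if $k\in\mathcal A$. The set $\mathcal A$ has at most $a$ elements, and the $h_k$ lie in a space $\mathcal G\subset L^2(\mu)$ of centered functions with dimension at most $d$.

(A2) For a constant $L\ge1$, we have $(m_k^\infty)^{1/2}\le L\,E|h_k(Y)|$ for all $k\in\mathcal A$.

Condition (A1) holds when the unsliced curve $\boldsymbol\Sigma^{-1}E(\mathbf x|Y)$ spans a $d$-dimensional central space. It does not involve the slices.

**Proposition 2.1.** *Assume* (A1). *Every slicing has* $m_k(\psi)=0$ *for* $k\notin\mathcal A$, *and some slicing with two slices has* $m_k(\psi)>0$ *for all* $k\in\mathcal A$. *If* $\mu$ *has no atoms, any slicing can be replaced by a measurable partition with the same* $p_\ell$ *and* $\mathbf u_\ell$.

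PROOF. The first claim follows from (2.1). Finitely many proper subspaces cannot cover $L^\infty(\mu)$, so some $\phi$ with $|\phi|\le1/2$ has $E(\phi h_k)\ne0$ for all $k\in\mathcal A$. Take the slices $(1\pm\phi)/2$.

By Dvoretzky, Wald and Wolfowitz (1951), for atomless $\mu$ and finitely many integrable $f_i$ there is a partition $\{J_\ell\}$ with $\int_{J_\ell}f_i\,d\mu=\int\psi_\ell f_i\,d\mu$ for all $i,\ell$. Apply this to $1,h_1,\dots,h_p$. □

Thus a continuous response needs no randomization, and the question is how large the utilities can be made.

We treat single and fused slicings together. A *single plan* of order $H$ is one slicing with $H$ slices. A *fused plan* of order $H$ has one slicing with $q$ slices for each $q=2,\dots,H$. The *rank* of the plan is

$$r=H-1\quad\text{(single)},\qquad r=H(H-1)/2\quad\text{(fused)}.$$

For a plan $\mathcal S$, let $m_k(\mathcal S)$ be the average of (2.1) over its slicings. Its *retention* is

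$$R(\mathcal S)=\min_{k\in\mathcal A}m_k(\mathcal S)/m_k^\infty .$$

In each theorem the type and order of the plan are given, and

$$1\le r<d\le a. \tag{2.2}$$

Without a condition such as (A2), no retention can be guaranteed.

EXAMPLE 1. Let $s_1,\dots,s_d$ be centered functions on $(0,1)$ with disjoint supports, where $s_k=\pm1$ on a support of measure $\epsilon^{2k}$. Let $\mathbf x\sim N(0,\mathbf I_p)$, and let $Y$ have conditional density $1+\frac12\sum_ks_k(y)\sin X_k$. Then $h_k\propto s_k$.

Slice $\ell$ contributes at most $\min(p_\ell/\epsilon^{2k},\epsilon^{2k}/p_\ell)$ to $m_k(\psi)/m_k^\infty$. This exceeds $\epsilon$ for at most one $k$. If $\epsilon<1/H$, it exceeds $\epsilon$ for no $k$ when $\ell$ is the largest slice. Hence $H\le d$ slices have retention at most $H\epsilon$.

All our impossibility results use the following family.

EXAMPLE 2. Fix unit vectors $\mathbf v_1,\dots,\mathbf v_a\in\mathbb R^d$ and $0<\theta\le1/(18a^3d^2)$. Put $\kappa=1/(3d)$ and $\epsilon=(2\theta)^{1/2}/\kappa$. Let $\boldsymbol\beta_j\in\mathbb R^p$ have entries $\beta_{j,k}=\epsilon v_{k,j}$ for $k\le a$, and zero otherwise. Let $\mathbf x\sim N(0,\mathbf I_p)$, and let $Y\in(0,1)$ have conditional density

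$$1+\kappa\sum_{j=1}^d g_j(y)\sin(\boldsymbol\beta_j^{\mathrm T}\mathbf x),\qquad g_j(y)=\sqrt2\cos(2^j\pi y). \tag{2.3}$$

By Lemma A.3, $Y$ is uniform and $E(\mathbf x|Y)$ spans the central space. Conditions (A1) and (A2) hold with $\mathcal G=\mathrm{Span}(g_1,\dots,g_d)$ and $L=6$, and $\theta\le m_k^\infty\le2\theta$ for $k\le a$.

## 3. Marginal SIR with blind slicing

Call a random plan *blind* if its law depends on the model only through $\mu$, $\mathcal G$, $d$ and $L$. For a response with $d+1$ classes, $\mathcal G$ may be the space of all centered functions. A blind plan then merges the classes using only their frequencies. Define

$$\rho_0=\frac{\log H}{d}\,a^{-2/r}.$$

**Theorem 3.1.** *Suppose* (2.2) *holds.*

(a) *There is a blind plan* $\mathcal S$, *with all slice probabilities at least* $1/(4H)$, *such that under* (A1) *and* (A2),

$$\Pr\{R(\mathcal S)\ge c\,\delta^{2/r}\rho_0\}\ge1-\delta\qquad\text{for all }0<\delta<1.$$

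*Here* $c>0$ *depends only on* $L$.

(b) *For every blind plan, some model in Example* 2 *has* $\Pr\{R(\mathcal S)\le C\rho_0\}\ge0.9$, *where* $C$ *is an absolute constant.*

Part (b) applies in particular to the usual quantile slices and to their fused version.

## 4. Marginal SIR with tailored slicing

A *tailored* plan may depend on $\mu$ and on the curves themselves. Its best retention therefore limits every method of choosing slices. Define

$$\rho_1=a^{-2}\quad\text{if }r=1,\qquad \rho_1=\frac{\log H}{d}\Big(\frac da\Big)^{2/r}\quad\text{if }r\ge2.$$

**Theorem 4.1.** *Suppose* (2.2) *holds.*

(a) *Assume* (A1) *and* (A2), *and let* $w_k$, $k\in\mathcal A$, *be positive weights with sum one. There is a plan* $\mathcal S$, *with all slice probabilities at least* $1/(4H)$, *such that for every* $k\in\mathcal A$,

$$\frac{m_k(\mathcal S)}{m_k^\infty}\ge\begin{cases}c\,w_k^2,& r=1,\\ c\,(\log H/d)\,(d\,w_k)^{2/r},& r\ge2.\end{cases}$$

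*Here* $c>0$ *depends only on* $L$. *Equal weights give* $R(\mathcal S)\ge c\rho_1$.

(b) *There is a model in Example* 2 *for which every plan has* $R(\mathcal S)\le C\rho_1$, *where* $C$ *is an absolute constant.*

The constants do not depend on $H$, $d$, $a$ or $p$. Table 1 lists the first cases.

TABLE 1. *Order of the best worst-case retention for a single slicing with* $H\le d$

| $H$ | Blind | Tailored |
|---|---|---|
| 2 | $d^{-1}a^{-2}$ | $a^{-2}$ |
| 3 | $d^{-1}a^{-1}$ | $a^{-1}$ |
| 4 | $d^{-1}a^{-2/3}$ | $d^{-1/3}a^{-2/3}$ |
| 5 | $d^{-1}a^{-1/2}$ | $d^{-1/2}a^{-1/2}$ |

The theorem also bears on the choice of $T$ in the fused utility. Within the range (2.2), the factor $(d/a)^{2/r}$ stays away from zero exactly when $r$ is at least of order $\log(a/d)$. A single slicing needs that many slices, whereas fusion needs only $T$ of order $\{\log(a/d)\}^{1/2}$. Past this point, the worst-case retention grows only logarithmically in $T$.

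The weak signal in Example 2 is not essential for part (b). Let $\mathbf V$ have rows $\mathbf v_k^{\mathrm T}$, and let $\theta\le1/a$. Take $Y$ to be a one-to-one Borel coding of

$$\mathbf g=\theta^{1/2}\mathbf V^{\mathrm T}\mathbf x_{\mathcal A}+(\mathbf I_d-\theta\mathbf V^{\mathrm T}\mathbf V)^{1/2}\boldsymbol\varepsilon,$$

where $\mathbf x$ and $\boldsymbol\varepsilon$ are independent standard normal vectors. Then $\mathbf g$ is standard normal, $h_k=\theta^{1/2}\mathbf v_k^{\mathrm T}\mathbf g$, and the same proof applies.

## 5. The sample size for selection

Consider a single plan with fixed $H$, and an i.i.d. sample $(\mathbf x^{(i)},\tilde Y^{(i)})$, $i=1,\dots,n$. Put

$$\hat{\mathbf u}_\ell=n^{-1}\sum_i\mathbf x^{(i)}I(\tilde Y^{(i)}=\ell),\qquad\hat{\boldsymbol\Sigma}=n^{-1}\sum_i\mathbf x^{(i)}\mathbf x^{(i)\mathrm T}.$$

If $\boldsymbol\Sigma=\mathbf I_p$ is known, let $\hat{\boldsymbol\alpha}_\ell=\hat{\mathbf u}_\ell$. Otherwise let $\hat{\boldsymbol\alpha}_\ell$ be the Dantzig selector [Candes and Tao (2007)], which minimizes $\|\boldsymbol\vartheta\|_1$ subject to $\|\hat{\boldsymbol\Sigma}\boldsymbol\vartheta-\hat{\mathbf u}_\ell\|_\infty\le\varpi$. Select

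$$\hat{\mathcal A}=\{k:\hat m_k\ge\gamma\},\qquad\hat m_k=\sum_\ell\hat\alpha_{\ell,k}^2/p_\ell.$$

In the blind case, let $\rho=\rho_0$ and use the plan of Theorem 3.1(a). In the tailored case, let $\rho=\rho_1$ and use the plan of Theorem 4.1(a) with equal weights. The latter can be chosen from the list of curves, without knowing which predictors carry them.

**Theorem 5.1.** *Suppose* (2.2) *holds and* $p\ge\max(2a,32)$. *In* (a) *and* (b), *assume* (A1), (A2) *and* $\min_{k\in\mathcal A}m_k^\infty\ge\theta$. *Constants may depend on* $H$ *and* $L$, *and in* (a) *also on* $\varsigma$, $b$ *and* $\lambda_0$.

(a) *Suppose* $E\exp(\varsigma X_k^2)\le b$ *for all* $k$ *and some* $\varsigma>0$. *Suppose also that* $\lambda_{\min}(\boldsymbol\Sigma)\ge\lambda_0>0$, *that the columns of* $\boldsymbol\Sigma^{-1}$ *have* $\ell_1$ *norm at most* $f$, *and that* $\log p\le n$. *If* $n\ge Cf^2a\log p/(\theta\rho)$, *then for suitable* $\varpi$ *and* $\gamma$, *the probability that* $\hat{\mathcal A}\ne\mathcal A$ *is at most* $1/p$ *in the tailored case and at most* $1/4+1/p$ *in the blind case.*

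(b) *If* $\mathbf x\sim N(0,\mathbf I_p)$, *the same conclusion holds as soon as* $n\ge C\log p/(\theta\rho)$.

(c) *Let* $\theta\le1/(18a^3d^2)$ *and* $n\le c\log p/(\theta\rho)$. *Take the model of Theorem* 4.1(b) *with any slicing in the tailored case. In the blind case, take any blind plan with its model from Theorem* 3.1(b). *Then every selector based on the plan and the sliced sample errs with probability at least* $0.45$ *for some permutation of the predictors.*

Part (a) gives selection consistency for the Dantzig version of marginal SIR with tailored slices, although coverage fails. Parts (b) and (c) match. In these models, the information lost by slicing cannot be recovered through higher inverse moments or the likelihood of the sliced data.

## 6. Connections with plank theorems

Let $\mathbf v_1,\dots,\mathbf v_a\in\mathbb R^d$ be unit vectors, and let $w_k$ be positive weights with sum one. Bang's (1951) theorem gives a real unit vector $\mathbf z$ with $|\mathbf z^{\mathrm T}\mathbf v_k|\ge w_k$ for all $k$. Ball's (2001) theorem gives a complex unit vector with $|\mathbf z^{\mathrm T}\mathbf v_k|\ge w_k^{1/2}$. These are statements about quadratic forms of rank one and two, and they explain the first two tailored entries of Table 1.

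The same contrast between $a^2$ and $a$ appears in Luo et al. (2007). Nazarov (1998) adapted Bang's method to bounded functions, which is also the constraint that slices impose.

For general rank, Gaussian rounding [So, Ye and Zhang (2008)] gives a form of trace one whose values at the $\mathbf v_k$ are all at least of order $d^{-1}a^{-2/r}$. Our argument improves this by the factor $d^{2/r}$, and no further improvement in order is possible.

**Proposition 6.1.** *Let* $2\le r<d\le a$. *There is a positive semidefinite matrix* $\mathbf M$, *of trace one and rank at most* $r$, *such that*

$$\mathbf v_k^{\mathrm T}\mathbf M\mathbf v_k\ge c\,d^{-1}(d\,w_k)^{2/r}\qquad\text{for all }k,$$

*where* $c>0$ *is absolute. For equal weights, this is optimal up to the value of* $c$.

PROOF. The proof of Theorem 4.1(a) uses only the curves. Apply it to $h_k=\mathbf v_k^{\mathrm T}\mathbf g$, with $\mathbf g$ from (2.3) and a single plan of order $H=r+1$. The resulting matrix in (A.8) has trace at most $4\log H$, and we divide it by its trace. Optimality is Lemma A.4. □

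We have not seen the case $r\ge3$ elsewhere. The key step, Lemma A.2, adapts Lieb's argument that the charges in a Coulomb ground state are separated; see Lieb, Rougerie and Yngvason (2019). For $r=1$ our energy is a form of Bang's functional. For $r=2$ it is close to the product maximized by Ortega-Moreno (2024).

## 7. Discussions

Under (A1) and (A2), coverage can be removed from marginal SIR, and Theorems 3.1 and 4.1 give the exact order of the worst-case cost. The cost is polynomial, so the results argue against using very few slices when several directions may be present.

The impossibility results cover all slicings, including intervals, but the constructions use general measurable slices. The tailored plan is a benchmark, and we do not estimate it from data. Our results on fusion concern the population utility in the range $T(T-1)/2<d$. We have not determined the best retention when $r\ge d$, or the sharp dependence on $L$.

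## APPENDIX: PROOFS OF THEOREMS

We first give the two constructions, then the impossibility results, and finally the proof of Theorem 5.1. Unmarked integrals are with respect to $\mu$.

In the constructions, $c$ and $C$ depend only on $L$. Let $\mathbf g$ be an orthonormal basis of $\mathcal G$, padded with zeros to length $d$, so that $\int\mathbf g\mathbf g^{\mathrm T}\preceq\mathbf I_d$. For $k\in\mathcal A$ write

$$\tilde h_k=h_k/(m_k^\infty)^{1/2}=\mathbf v_k^{\mathrm T}\mathbf g,\qquad|\mathbf v_k|=1.$$

Put $\eta=1/(64L^2)$.

**Lemma A.1.** *Let* $\tau=1$, *or let* $\tau>1$ *with* $e^{8\tau^2}\le d$. *There is a random function* $W$ *with* $0\le W\le e^{4\tau^2}$ *and* $\int W\le4$, *whose law depends only on* $\mu,\mathbf g,L,\tau$, *and which has the following property. Suppose* $0\le\omega\le1$ *and* $\int(1-\omega)\le\eta$, *and let* $\mathbf v$ *be a unit vector with* $\int|\mathbf v^{\mathrm T}\mathbf g|\ge1/L$. *Then* $\int\omega W\,\mathbf v^{\mathrm T}\mathbf g$ *has a density bounded by* $Cd^{1/2}/\tau$.

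PROOF. Let $\mathbf t=(\eta/d)^{1/2}\mathbf g\,I(|\mathbf g|^2\le d/\eta)$. Then $|\mathbf t|\le1$ and $\int\mathbf t\mathbf t^{\mathrm T}\preceq(\eta/d)\mathbf I_d$. For $\boldsymbol\xi\sim N(0,\mathbf I_d)$ put

$$V=\exp(\tau\boldsymbol\xi^{\mathrm T}\mathbf t-\tau^2|\mathbf t|^2/2),\qquad K=e^{4\tau^2},\qquad W=\min(V,K).$$

The event $G=\{|\boldsymbol\xi|^2\le4d,\ \int V\le4\}$ has probability at least $1/2$ by Markov's inequality. We take the law of $W$ conditional on $G$. With $F=\int\omega W\mathbf v^{\mathrm T}\mathbf g$, it suffices to prove that, for every interval $J$ of length $|J|$,

$$\Pr(G,\ F\in J)\le C|J|d^{1/2}/\tau. \tag{A.1}$$

The sets where $|\mathbf v^{\mathrm T}\mathbf g|<1/(4L)$ and where $|\mathbf v^{\mathrm T}\mathbf g|>4L$ each contribute at most $1/(4L)$ to $\int|\mathbf v^{\mathrm T}\mathbf g|$. By the Cauchy–Schwarz inequality, the remaining set has measure at least $16\eta$. By Markov's inequality, the set

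$$B=\{1/(4L)\le|\mathbf v^{\mathrm T}\mathbf g|\le4L,\ |\mathbf g|^2\le d/\eta,\ \omega\ge1/2\}$$

therefore has $\mu(B)\ge13\eta$.

Write $\boldsymbol\xi=s\mathbf v+\boldsymbol\xi'$ with $\boldsymbol\xi'\perp\mathbf v$. Since $(\mathbf v^{\mathrm T}\mathbf t)(\mathbf v^{\mathrm T}\mathbf g)\ge0$, the map $s\mapsto F$ is nondecreasing. It is also Lipschitz, and for almost every $s$,

$$\frac{\partial F}{\partial s}=\tau\int\omega VI(V<K)(\mathbf v^{\mathrm T}\mathbf t)(\mathbf v^{\mathrm T}\mathbf g)\ge\frac{c\,\tau}{d^{1/2}}Z,\qquad Z=\int_BVI(V<K).$$

Consequently, for fixed $\boldsymbol\xi'$ and $z>0$,

$$\mathrm{Leb}\{s:F\in J,\ Z\ge z\}\le C|J|d^{1/2}/(\tau z). \tag{A.2}$$

On $G$ we have $\int(\boldsymbol\xi^{\mathrm T}\mathbf t)^2\le4\eta$. Hence $|\boldsymbol\xi^{\mathrm T}\mathbf t|\le1$ on a part of $B$ of measure at least $9\eta$. There $e^{-2\tau^2}\le V<K$, and so

$$Z\ge9\eta e^{-2\tau^2}\quad\text{on }G. \tag{A.3}$$

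For $\tau=1$, (A.2) and (A.3) prove (A.1).

Now let $\tau>1$. Put $\mathbf t'=\mathbf t-(\mathbf v^{\mathrm T}\mathbf t)\mathbf v$, and define $V'$ like $V$ with $\mathbf t'$ in place of $\mathbf t$. Then $V'$ depends only on $\boldsymbol\xi'$. On $B$ we have $|\mathbf v^{\mathrm T}\mathbf t|\le1/(2d^{1/2})$. So if $|s|\le d^{1/2}/\tau$, then $1/2\le V/V'\le2$ on $B$, and

$$Z\ge\frac12\int_BV'I(V'<K/2)\ge Z':=\frac12\int_BV'-\frac1K\int V'^2.$$

We have $E\int_BV'=\mu(B)$ and $E\int V'^2\le e^{\tau^2}$. Since $e^{\tau^2z}-1\le e^{\tau^2}|z|$ for $|z|\le1$,

$$\mathrm{Var}\int_BV'=\iint_{B\times B}\big\{e^{\tau^2\mathbf t'(y_1)^{\mathrm T}\mathbf t'(y_2)}-1\big\}\le e^{\tau^2}\Big\|\int\mathbf t'\mathbf t'^{\mathrm T}\Big\|_{\mathrm F}\le\frac{\eta e^{\tau^2}}{d^{1/2}}\le\eta e^{-3\tau^2}.$$

The inequalities of Chebyshev and Markov now give $\Pr(Z'<\eta)\le Ce^{-3\tau^2}$.

Split the event in (A.1) into three parts. On $\{Z'\ge\eta,\ |s|\le d^{1/2}/\tau\}$, use (A.2) with $z=\eta$. On $\{Z'<\eta\}$ and on $\{|s|>d^{1/2}/\tau\}$, use (A.2) with (A.3). Since $s$ is standard normal and independent of $\boldsymbol\xi'$,

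$$\Pr(G,\ F\in J)\le\frac{C|J|d^{1/2}}{\tau}\big\{1+e^{2\tau^2}e^{-3\tau^2}+e^{2\tau^2}e^{-d/(2\tau^2)}\big\}.$$

The term in braces is at most 3, because $d\ge e^{8\tau^2}\ge32\tau^4$. □

PROOF OF THEOREM 3.1(a). We construct a slicing with $q$ slices, where $q\le H\le d$. Let $W_1,\dots,W_{q-1}$ be independent draws from Lemma A.1 with $\tau^2=\max\{1,(\log q)/8\}$. Define recursively

$$\omega_1=1,\qquad\sigma_\ell=\frac{\eta}{4q}\,\omega_\ell W_\ell,\qquad\omega_{\ell+1}=\omega_\ell-\sigma_\ell.$$

Since $W_\ell\le\max(e^4,q^{1/2})\le4q/\eta$, we have $0\le\omega_\ell\le1$ and $\sum_\ell\sigma_\ell\le1$. Also $\int\sigma_\ell\le\eta/q$, so $\int(1-\omega_\ell)\le\eta$.

For any functions $\phi_\ell$ with $|\phi_\ell|\le1$, set

$$\psi_\ell=\frac{\sigma_\ell}{4}+\frac{2+\phi_\ell}{4q}\quad(\ell<q),\qquad\psi_q=1-\sum_{\ell<q}\psi_\ell. \tag{A.4}$$

All these functions are at least $1/(4q)$, and $p_\ell\le1/q$ for $\ell<q$. Put $b_{k,\ell}=q\int\sigma_\ell\tilde h_k$. Since $\tilde h_k$ is centered, (2.1) gives

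$$\frac{m_k(\psi)}{m_k^\infty}\ge\frac1{16q}\sum_{\ell<q}\Big(b_{k,\ell}+\int\phi_\ell\tilde h_k\Big)^2.$$

Do this independently for each slicing of the plan. Collect the $r$ coordinates into $\mathbf b_k\in\mathbb R^r$ and a function $\boldsymbol\phi$ with values in $[-1,1]^r$. The number of slicings times $H$ is at most $2r$, so

$$\frac{m_k(\mathcal S)}{m_k^\infty}\ge\frac1{32r}\Big|\mathbf b_k+\int\boldsymbol\phi\,\tilde h_k\Big|^2. \tag{A.5}$$

Apply Lemma A.1 to each coordinate of $\mathbf b_k$, conditionally on the earlier draws. The density of $\mathbf b_k$ is then at most $\prod_q(Cd/\log q)^{(q-1)/2}$, where the product runs over the slicings of the plan. For a fused plan, note that $\log H/\log q\le(H/q)^2$ and

$$\sum_q(q-1)\log(H/q)\le\sum_q(H-q)\le r.$$

So for either type of plan the density is at most $(Cd/\log H)^{r/2}$. The unit ball of $\mathbb R^r$ has volume at most $(2\pi e/r)^{r/2}$. Hence, for some $c_0\in(0,1]$ depending only on $L$,

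$$\Pr(|\mathbf b_k|\le t)\le(t/t_0)^r\quad\text{for all }t>0,\qquad t_0=c_0(r\log H/d)^{1/2}. \tag{A.6}$$

For positive weights $w_k$ with sum one, a union bound shows that, with probability at least $1-\delta$,

$$|\mathbf b_k|\ge t_0(\delta w_k)^{1/r}\quad\text{for all }k\in\mathcal A. \tag{A.7}$$

Take equal weights and $\boldsymbol\phi=0$ in (A.5). □

The tailored plan chooses $\boldsymbol\phi$ so as to push all the vectors in (A.5) away from zero. For $\mathbf z\in\mathbb R^r$, let

$$\Gamma(\mathbf z)=\frac{|\mathbf z|^{2-r}}{r-2}\quad(r\ne2),\qquad\Gamma(\mathbf z)=-\log|\mathbf z|\quad(r=2).$$

This function is superharmonic on $\mathbb R^r$, which for $r=1$ means concave. Given vectors $\mathbf b_k$ and $\lambda>0$, define

$$\mathcal E(\boldsymbol\phi)=\sum_{k\in\mathcal A}w_k\,\Gamma\Big(\mathbf b_k+\int\boldsymbol\phi\,\tilde h_k\Big)+\frac\lambda2\int|\boldsymbol\phi|^2$$

on measurable functions with values in $[-1,1]^r$. This set is weakly compact in $L^2$, and $\mathcal E$ is weakly lower semicontinuous and bounded below on it. Moreover, $\mathcal E$ is finite outside finitely many proper affine subspaces. It therefore has a minimizer $\boldsymbol\phi^*$ with finite value. Put $\mathbf y_k=\mathbf b_k+\int\boldsymbol\phi^*\tilde h_k$.

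**Lemma A.2.** *If* $\int|\boldsymbol\phi^*|^2\le1/(16L^2)$, *then for every* $j\in\mathcal A$,

$$|\mathbf y_j|\ge s_j:=\min\Big\{\frac1{8L},\Big(\frac{w_j}{4L^2\lambda}\Big)^{1/r}\Big\}.$$

PROOF. Let $D=\{|\boldsymbol\phi^*|\le1/2\}$. Then $\mu(D^c)\le1/(4L^2)$, so (A2) and the Cauchy–Schwarz inequality give $\int_D|\tilde h_j|\ge1/(2L)$. The function

$$\chi=\mathrm{sgn}(\tilde h_j)I_D\Big/\int_D|\tilde h_j|$$

satisfies $|\chi|\le2L$ and $\int\chi\tilde h_j=1$.

Suppose $|\mathbf y_j|<s_j$. For $|\mathbf z|\le s_j$ put $\boldsymbol\phi_{\mathbf z}=\boldsymbol\phi^*+\chi\,(\mathbf z-\mathbf y_j)$. The perturbation vanishes off $D$ and has length at most $4Ls_j\le1/2$, so $\boldsymbol\phi_{\mathbf z}$ is feasible. With $\lambda'=\lambda\int\chi^2\le4L^2\lambda$,

$$\mathcal E(\boldsymbol\phi_{\mathbf z})=\Big\{w_j\Gamma(\mathbf z)+\frac{\lambda'}2|\mathbf z|^2\Big\}+\Psi(\mathbf z).$$

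Here $\Psi$ is an affine function plus the terms $w_k\Gamma\{\mathbf y_k+(\mathbf z-\mathbf y_j)\int\chi\tilde h_k\}$ for $k\ne j$. Each factor $\int\chi\tilde h_k$ is a scalar, so $\Psi$ is superharmonic. By the minimum principle, some $\mathbf z_0$ with $|\mathbf z_0|=s_j$ has $\Psi(\mathbf z_0)\le\Psi(\mathbf y_j)$.

The term in braces depends only on $t=|\mathbf z|$. Its derivative is $\lambda't-w_jt^{1-r}$, which is negative for $0<t<s_j$. Hence $\mathcal E(\boldsymbol\phi_{\mathbf z_0})<\mathcal E(\boldsymbol\phi^*)$, a contradiction. □

PROOF OF THEOREM 4.1(a). We use the plan (A.4). For $r\le2$ we take all $\sigma_\ell=0$, so that (A.5) holds with $\mathbf b_k=0$. Write $\|\cdot\|$ for the $L^2(\mu)$ norm.

*Case* $r=1$. From $\mathcal E(\boldsymbol\phi^*)\le\mathcal E(0)=0$ we get $\lambda\|\boldsymbol\phi^*\|^2/2\le\|\boldsymbol\phi^*\|$. With $\lambda=8L$, Lemma A.2 applies and gives $|\mathbf y_k|\ge w_k/(32L^3)$.

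*Case* $r=2$. Here $H=3$. Up to a constant, $\mathcal E(t\boldsymbol\phi^*)=-\log t+\lambda t^2\|\boldsymbol\phi^*\|^2/2$. This is minimized over $(0,1]$ at $t=1$, so $\lambda\|\boldsymbol\phi^*\|^2\le1$. With $\lambda=16L^2$, Lemma A.2 gives $|\mathbf y_k|\ge w_k^{1/2}/(8L^2)$.

*Case* $3\le r\le\log d$. By (A.6), $|\mathbf b_k|$ stochastically dominates $t_0U^{1/r}$, where $U$ is uniform on $(0,1)$. Thus

$$E\,\Gamma(\mathbf b_k)\le\frac{r}{2(r-2)}t_0^{2-r}\le\frac32t_0^{2-r}.$$

Fix a realization with $\mathcal E(0)\le\frac32t_0^{2-r}$, and take $\lambda=48L^2t_0^{2-r}$. Since $\Gamma\ge0$, we have $\|\boldsymbol\phi^*\|^2\le2\mathcal E(0)/\lambda\le1/(16L^2)$. Lemma A.2 gives

$$|\mathbf y_k|\ge\min\Big\{\frac1{8L},\ t_0\Big(\frac{w_k}{192L^4t_0^2}\Big)^{1/r}\Big\}.$$

Because $\log H\le r$, we have $t_0^2\le r^2/d$. The second term is therefore at least $c\,t_0(dw_k)^{1/r}$. So is the first, since $t_0(dw_k)^{1/r}\le d^{-1/6}\log d\le3$. Hence $|\mathbf y_k|\ge c\,t_0(dw_k)^{1/r}$.

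*Case* $r\ge3$, $r>\log d$. Now $d^{1/r}\le e$. Take $\boldsymbol\phi=0$ and a realization satisfying (A.7) with $\delta=1/2$. Then $|\mathbf b_k|\ge c\,t_0(dw_k)^{1/r}$.

In each case (A.5) gives the claim. □

We turn to Example 2, and $\mathbf g$ now denotes the vector of functions in (2.3). For a slicing, put $\bar{\mathbf g}_\ell=\int\psi_\ell\mathbf g/p_\ell$. For a plan, let $\mathbf M$ be the average of $\sum_\ell p_\ell\bar{\mathbf g}_\ell\bar{\mathbf g}_\ell^{\mathrm T}$ over its slicings.

**Lemma A.3.** *The models in Example* 2 *have the properties stated there. For every plan,*

$$0\preceq\mathbf M\preceq\mathbf I_d,\qquad\mathrm{rank}(\mathbf M)\le r,\qquad\mathrm{tr}(\mathbf M)\le4\log H, \tag{A.8}$$

*and for* $k\le a$,

$$m_k(\mathcal S)/m_k^\infty\le4\mathbf v_k^{\mathrm T}\mathbf M\mathbf v_k+a^{-4}. \tag{A.9}$$

PROOF. The density (2.3) lies in $[1/2,3/2]$, and $Y$ is uniform by symmetry of $\mathbf x$. Gaussian integration by parts gives

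$$E(\mathbf x|Y)=\kappa\sum_je^{-|\boldsymbol\beta_j|^2/2}\boldsymbol\beta_jg_j(Y).$$

The $g_j$ are orthonormal, so this curve spans $\mathrm{Span}(\boldsymbol\beta_1,\dots,\boldsymbol\beta_d)$. That span contains the central space by (2.3), and is contained in it because $\mathbf x$ is normal [Li (1991)].

Thus $h_k=(2\theta)^{1/2}(\mathbf D\mathbf v_k)^{\mathrm T}\mathbf g$, where $\mathbf D=\mathrm{diag}(e^{-|\boldsymbol\beta_j|^2/2})$. Since $|\boldsymbol\beta_j|^2\le\epsilon^2a\le a^{-2}$, we have $|\mathbf D\mathbf v_k-\mathbf v_k|\le1/(2a^2)$. It follows that $\theta\le m_k^\infty\le2\theta$.

A signed sum of distinct powers of two is nonzero, so every product of distinct $g_j$ has mean zero. Multiply the inequalities

$$e^{t_jg_j}\le\cosh(\sqrt2t_j)+2^{-1/2}g_j\sinh(\sqrt2t_j)$$

and integrate. This gives $\int e^{\mathbf t^{\mathrm T}\mathbf g}\le e^{|\mathbf t|^2}$ for all $\mathbf t\in\mathbb R^d$. For a unit vector $\mathbf v$, expanding $\cosh(\mathbf v^{\mathrm T}\mathbf g)$ gives $\int(\mathbf v^{\mathrm T}\mathbf g)^4\le24(e-3/2)<36$. Hölder's inequality then gives $\int|\mathbf v^{\mathrm T}\mathbf g|\ge1/6$, which is (A2).

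The first claim in (A.8) is Jensen's inequality, and the second follows from $\sum_\ell p_\ell\bar{\mathbf g}_\ell=0$. The third is an entropy bound of the kind used by Huang, Tian and Lin (2023). Jensen's inequality gives $p_\ell e^{\mathbf t^{\mathrm T}\bar{\mathbf g}_\ell}\le e^{|\mathbf t|^2}$. Taking $\mathbf t=\bar{\mathbf g}_\ell/2$ yields $|\bar{\mathbf g}_\ell|^2\le4\log(1/p_\ell)$, and we sum with weights $p_\ell$.

Finally, $m_k(\mathcal S)=2\theta|\mathbf M^{1/2}\mathbf D\mathbf v_k|^2$, and (A.9) follows from the triangle inequality. □

By (2.2), the term $a^{-4}$ is at most a constant times each of $\rho_0$ and $\rho_1$.

PROOF OF THEOREM 3.1(b). All models in Example 2 share $\mu$ and $\mathcal G$, so the law of $\mathbf M$ does not depend on the $\mathbf v_k$. Draw these independently and uniformly from the unit sphere, and condition on $\mathbf M$. After a rotation, $\mathbf M$ is diagonal and supported on the first $r$ coordinates. Write $\mathbf v_1=\boldsymbol\zeta/|\boldsymbol\zeta|$ with $\boldsymbol\zeta$ standard normal.

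We have $\Pr(\sum_{i>r}\zeta_i^2\ge d/8)\ge c^r$. For $r\le d/2$ this follows from the Paley–Zygmund inequality, and for $r>d/2$ it follows from the tail of $\zeta_d$ alone. Intersect this event with the independent event $\max_{i\le r}|\zeta_i|\le t$. For an absolute $c_1>0$ and all $0<t\le1$, we obtain

$$\Pr\{\mathbf v_1^{\mathrm T}\mathbf M\mathbf v_1\le8t^2\,\mathrm{tr}(\mathbf M)/d\}\ge(c_1t)^r.$$

Let $t=(3/a)^{1/r}/c_1$. If $t\le1$, some $\mathbf v_k$ satisfies this inequality with probability at least $1-e^{-3}$. If $t>1$, then $a^{-2/r}\ge c_1^2/9$, and Markov's inequality gives $\mathbf v_1^{\mathrm T}\mathbf M\mathbf v_1\le10\,\mathrm{tr}(\mathbf M)/d$ with probability at least $0.9$.

In both cases (A.8) gives $\min_k\mathbf v_k^{\mathrm T}\mathbf M\mathbf v_k\le C\rho_0$ with probability at least $0.9$. By Fubini's theorem, this also holds for some fixed choice of the $\mathbf v_k$. Now apply (A.9). □

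**Lemma A.4.** *For* $1\le r<d\le a$ *there are unit vectors* $\mathbf v_1,\dots,\mathbf v_a\in\mathbb R^d$ *such that every positive semidefinite* $\mathbf M$ *of rank at most* $r$ *satisfies*

$$\min_k\mathbf v_k^{\mathrm T}\mathbf M\mathbf v_k\le C\,\mathrm{tr}(\mathbf M)\,d^{-1}(d/a)^{2/r},$$

*where* $C$ *is absolute.*

PROOF. Vectors may be repeated, so it suffices to list at most $a$ of them. Let $Q=\lfloor(a/d)^{1/r}/33\rfloor$. If $Q=0$, the standard basis works.

Otherwise, form $N=\lfloor d/(r+1)\rfloor$ disjoint blocks of $r+1$ coordinates. In each block take all integer vectors of $\ell_1$ norm $Q(r+1)$, normalized to unit length. Each block contributes at most

$$2^{r+1}\binom{Q(r+1)+r}{r}\le(12eQ)^r\le a/d$$

vectors.

Some block has a principal submatrix $\mathbf M'$ with $\mathrm{tr}(\mathbf M')\le\mathrm{tr}(\mathbf M)/N$. This submatrix is singular, so it has a null vector $\mathbf z^0$ with $\|\mathbf z^0\|_1=Q(r+1)$. Changing signs of coordinates, we may assume $\mathbf z^0\ge0$. The fractional parts of its entries sum to an integer $s$.

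Form $\mathbf z$ by adding to $\lfloor\mathbf z^0\rfloor$ a multinomial vector with $s$ trials and probabilities proportional to these fractional parts. If $s=0$, add nothing. Then $\|\mathbf z\|_1=Q(r+1)$, $E\mathbf z=\mathbf z^0$ and $\mathrm{Var}(\mathbf z)\preceq\mathbf I$. Hence $E(\mathbf z^{\mathrm T}\mathbf M'\mathbf z)\le\mathrm{tr}(\mathbf M')$, while always $|\mathbf z|^2\ge Q^2(r+1)$. Some listed vector therefore satisfies

$$\mathbf v^{\mathrm T}\mathbf M\mathbf v\le\frac{\mathrm{tr}(\mathbf M)}{N(r+1)Q^2}\le\frac{2\,\mathrm{tr}(\mathbf M)}{dQ^2}.$$

Finally, $Q\ge(a/d)^{1/r}/66$. □

PROOF OF THEOREM 4.1(b). For $r\ge2$, use the vectors of Lemma A.4 in Example 2. For $r=1$, use the vectors that the lemma gives in dimension two, placed in the first two coordinates. By (A.8), every plan has $\min_k\mathbf v_k^{\mathrm T}\mathbf M\mathbf v_k\le C\rho_1$. Now apply (A.9). □

PROOF OF THEOREM 5.1. For parts (a) and (b), the plan has $p_\ell\ge1/(4H)$ and $m_k(\mathcal S)\ge c_2\theta\rho$ on $\mathcal A$. In the blind case the latter holds with probability at least $3/4$, and we condition on such a plan. Off $\mathcal A$ we have $m_k(\mathcal S)=0$. By the triangle inequality,

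$$\big|\hat m_k^{1/2}-m_k^{1/2}(\mathcal S)\big|\le2H\max_\ell\|\hat{\boldsymbol\alpha}_\ell-\boldsymbol\alpha_\ell\|_\infty.$$

With $\gamma=c_2\theta\rho/4$, selection is exact whenever the right-hand side is less than $\gamma^{1/2}$.

Let $\Delta=C(\log p/n)^{1/2}$. Sub-Gaussian concentration gives $\max_\ell\|\hat{\mathbf u}_\ell-\mathbf u_\ell\|_\infty\le\Delta$ with probability at least $1-1/(2p)$. This proves (b).

For (a), we follow the Dantzig selector argument of Yu, Dong and Shao (2016). By Bernstein's inequality, all entries of $\hat{\boldsymbol\Sigma}-\boldsymbol\Sigma$ are at most $\Delta$ in absolute value, with probability at least $1-1/(2p)$. The vector $\boldsymbol\alpha_\ell$ is supported on $\mathcal A$ and satisfies $\boldsymbol\alpha_\ell^{\mathrm T}\boldsymbol\Sigma\boldsymbol\alpha_\ell\le1$, so $\|\boldsymbol\alpha_\ell\|_1\le(a/\lambda_0)^{1/2}$. It is therefore feasible for $\varpi=\{1+(a/\lambda_0)^{1/2}\}\Delta$. Hence $\|\hat{\boldsymbol\alpha}_\ell\|_1\le\|\boldsymbol\alpha_\ell\|_1$ and

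$$\|\boldsymbol\Sigma(\hat{\boldsymbol\alpha}_\ell-\boldsymbol\alpha_\ell)\|_\infty\le\Delta\|\hat{\boldsymbol\alpha}_\ell\|_1+\varpi+\Delta\le2\varpi.$$

Thus $\|\hat{\boldsymbol\alpha}_\ell-\boldsymbol\alpha_\ell\|_\infty\le2f\varpi$, which proves (a).

For part (c), permute the predictors uniformly at random, independently of the plan. Condition on a plan for which some $k$ has $\mathbf v_k^{\mathrm T}\mathbf M\mathbf v_k\le C\rho$. By the preceding proofs, this always holds in the tailored case, and it has probability at least $0.9$ in the blind case. Reveal the positions of the other $a-1$ active predictors. The position of predictor $k$ is then uniform on $N=p-a+1\ge\max(16,p/2)$ values.

Let $P$ be the law of $(\mathbf x,\tilde Y)$ for one such position. Let $P_0$ be the law obtained by setting all $\beta_{j,k}$ to zero, which is the same for all $N$ positions. Under $P$,

$$\Pr(\tilde Y=\ell|\mathbf x)=p_\ell(1+\kappa\,\bar{\mathbf g}_\ell^{\mathrm T}\mathbf s),\qquad s_j=\sin(\boldsymbol\beta_j^{\mathrm T}\mathbf x).$$

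Under $P_0$ the same formula holds with $s_j^0=\sin(\boldsymbol\beta_j^{\mathrm T}\mathbf x-\beta_{j,k}X_k)$, and its value is at least $p_\ell/2$. Bounding the Kullback–Leibler divergence by the chi-squared divergence gives

$$\mathrm{KL}(P,P_0)\le2\kappa^2E\{(\mathbf s-\mathbf s^0)^{\mathrm T}\mathbf M(\mathbf s-\mathbf s^0)\}.$$

By the mean value theorem and $1-\cos z\le z^2/2$, we can write $\mathbf s-\mathbf s^0=\epsilon X_k\mathbf v_k+\boldsymbol\nu$, where

$$|\nu_j|\le\tfrac12\epsilon|v_{k,j}X_k|\big\{(\boldsymbol\beta_j^{\mathrm T}\mathbf x)^2+(\boldsymbol\beta_j^{\mathrm T}\mathbf x-\beta_{j,k}X_k)^2\big\}.$$

Since $|\boldsymbol\beta_j|^2\le a^{-2}$, we have $E|\boldsymbol\nu|^2\le C\epsilon^2a^{-4}$. Using $\kappa^2\epsilon^2=2\theta$ and $\mathbf M\preceq\mathbf I_d$,

$$\mathrm{KL}(P,P_0)\le8\theta(\mathbf v_k^{\mathrm T}\mathbf M\mathbf v_k+Ca^{-4})\le C\theta\rho.$$

By Fano's inequality, the conditional error probability is at least $1-(Cn\theta\rho+\log2)/\log N$. This is at least $1/2$ when $c$ is small enough. Averaging over the plan and the permutation gives an error probability of at least $0.45$, and some permutation attains this bound. □
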